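# Equilibrium patterns of the chemotactic patterning game: short proofs from the normalization of cue-guided movement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chemotactic cells organize in space by following a chemical cue that they themselves produce and degrade. Kato and Kobayashi recently described this process as adaptation in a stationary mean field game. They proved that a Nash equilibrium exists, that it is unique for monotone rewards and reversible intrinsic movement, and that nearly stationary states of the cue dynamics are approximate equilibria. We give shorter, self-contained proofs of these results, with the same hypotheses and constants. We keep the logarithm $W$ of the normalizing factor of the movement policy as a variable alongside the cue $Z$. At a reversible equilibrium, both the reward and the logarithm of the density are linear in $(Z,W)$, and uniqueness follows from one application of Jensen's inequality. Existence and the optimality bounds follow from a standard telescoping sum, without dynamic programming theory. The argument also extends uniqueness to weakly aggregating rewards, with a sharp constant.

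## I. Introduction

Populations of motile cells often coordinate through chemicals that they release into their surroundings. The resulting patterns are traditionally described by mechanistic models of Keller–Segel type [1]. A complementary question is whether these patterns solve an optimization problem for the cells. Pezzotta, Adorisio and Celani connected chemotaxis to optimal collective search [2]. More recently, Kato and Kobayashi [3] identified patterns with Nash equilibria of an entropy-regularized stationary mean field game (SMFG).

The main mathematical result of Ref. [3] is its equilibrium theory. This consists of existence (Proposition 1), uniqueness under monotonicity (Proposition 2), and approximate optimality of nearly stationary states (Proposition 3 and Corollary 1). Two features of the game account for the length of the proofs.

First, the game is both discounted and discrete in time. The Lasry–Lions method [4], adapted to finite state spaces by Gomes, Mohr and Souza [5], proves uniqueness by comparing two equilibria. Discounting leaves an extra term in this comparison, which pairs the difference of the densities with the difference of the values. For diffusions with quadratic control cost, Höfer [6, Proposition 3.2] determines the sign of this term from the fact that the log-density is affine in the value. Continuous-time jump games have the same Gibbs structure [7]. In discrete time the relation fails, because the log-density also contains the normalizing factor of the policy. Reference [3] therefore derives a relative-entropy identity for two equilibria, and then handles the extra term by expressing the invariant density as the gradient of an auxiliary convex potential.

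Second, the cue only estimates the optimal value. Reference [3] relates the two through the Bellman optimality operator and the policy-evaluation operator, in the manner of classical residual bounds [8]. Its existence proof also requires continuity of the optimal value in the density.

We address both points by retaining the normalizing factor instead of eliminating it. The uniqueness proof then needs neither the relative-entropy identity nor the convex potential. This is the principal new step. For existence and optimality, we use the telescoping sum familiar from reward shaping and performance difference lemmas [9–12]. We also give a short derivation of the instability threshold (Proposition 4 of Ref. [3]), so that every proposition of that paper is covered. Supplement A contains all statements and proofs, numbered as in Ref. [3].

## II. Model

### A. Formulation of the patterning game

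We use the general setting of Ref. [3]. Agents move on a finite set $\mathcal S$, and their density $\mu$ lies in the simplex $\Delta(\mathcal S)$. Densities are row vectors, and $\langle a,b\rangle=\sum_s a(s)b(s)$. The game is specified by a reward $r(s;\mu)$, an intrinsic transition matrix $p_\mu(s'|s)$, a discount factor $0\le\gamma<1$, and a weight $\beta>0$.

Let $\Pi(\mu)$ be the set of transition matrices that vanish wherever $p_\mu$ does. The value of $\pi\in\Pi(\mu)$ is

$$
V^\pi_\mu(s)=\mathbb E\left[\sum_{t\ge0}\gamma^t\left(r(s_t;\mu)-\frac1\beta\log\frac{\pi(s_{t+1}|s_t)}{p_\mu(s_{t+1}|s_t)}\right)\,\middle|\,s_0=s\right],
\tag{1}
$$

where $(s_t)$ moves according to $\pi$. We put $V^*_\mu(s)=\sup_\pi V^\pi_\mu(s)$ and $\mathcal J[\pi;\mu]=\langle\mu,V^\pi_\mu\rangle$. The pair $(\pi,\mu)$ is a *$\delta$-Nash equilibrium* if

$$
\mathcal J[\pi;\mu]\ge\sup_{\pi'\in\Pi(\mu)}\mathcal J[\pi';\mu]-\delta,
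\qquad \mu\pi=\mu .
\tag{2}
$$

For $\delta=0$ we simply call it an equilibrium.

### B. Cue-guided movement and cue modulation

For a cue field $Z\in\mathbb R^{\mathcal S}$ and a density $\mu$, define

$$
\begin{aligned}
W(s)&=\log\sum_{s'}p_\mu(s'|s)\,e^{\gamma Z(s')},\\
\pi[Z,\mu](s'|s)&=p_\mu(s'|s)\,e^{\gamma Z(s')-W(s)},\\
G[Z,\mu](s)&=\beta r(s;\mu)+W(s)-Z(s).
\end{aligned}
\tag{3}
$$

Here $\pi[Z,\mu]$ is the cue-guided policy, written $\pi[Z]$ when $p_\mu=p$ is independent of $\mu$. The field $G$ is the net cue production per agent. The coupled dynamics of Ref. [3] are

$$
\begin{aligned}
Z_{t+1}(s)-Z_t(s)&=\alpha\mu_t(s)\,G[Z_t,\mu_t](s)-D(LZ_t)(s),\\
\mu_{t+1}&=\mu_t\pi_t,\qquad \pi_t=\pi[Z_t,\mu_t],
\end{aligned}
\tag{4}
$$

where $\alpha>0$, $D\ge0$, and $L$ is the Laplacian of a graph on $\mathcal S$.

### C. Description of equilibrium patterns by two fields

The production $G$ controls individual optimality: a deviation from $\pi[Z,\mu]$ gains at most $2\|G\|_\infty/[\beta(1-\gamma)]$ (Lemma 1). Brouwer's theorem supplies a stationary density with $G=0$, which gives existence. Equation (4) bounds $G$ at nearly stationary states, which gives approximate optimality.

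When $p$ is irreducible and reversible with respect to $\rho$, every equilibrium has a cue field satisfying

$$
\beta r(\cdot\,;\mu)=Z-W,\qquad \log(\mu/\rho)=\gamma Z+W+\text{const}.
\tag{5}
$$

Let $d$, $z$ and $w$ be the differences of $\mu$, $Z$ and $W$ between two equilibria. Monotonicity of the reward and Jensen's inequality give, respectively, the two inequalities

$$
\langle d,z\rangle\le\langle d,w\rangle\le\gamma\langle d,z\rangle .
\tag{6}
$$

Since $\gamma<1$, both pairings are nonpositive. The second relation in Eq. (5) then forces $d=0$, because the logarithm is strictly increasing.

## III. Summary and Discussion

We have derived the equilibrium theory of the patterning game directly from the definitions (3). The only outside results used are Brouwer's fixed point theorem, Jensen's inequality, and uniqueness of the invariant distribution of a finite irreducible Markov chain.

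### A. Relation to earlier proofs

The largest saving is in uniqueness. Equation (6) replaces the relative-entropy comparison identity, the convex potential and its gradient, and the separate treatment of $\gamma=0$. Some ingredients are shared with earlier work. The formula for the invariant density appears in Ref. [3], and our Jensen step is equivalent to the nonnegativity of the relative entropies used there. The final appeal to monotonicity of the logarithm is as in Höfer's continuous-space proof [6]. The new observation is that Eq. (6) determines the sign of the $W$ term as well as the $Z$ term, which makes that ending available in discrete time.

For existence and optimality, the saving comes from applying a known tool. Lemma 1 is potential-based reward shaping [9] in the regularized setting, and closely related statements are Theorem 1 of Ref. [11] and Lemma 1 of Ref. [12]. It replaces the Bellman optimality theorem, the contraction estimates for both operators, and the continuity proof for $\mu\mapsto V^*_\mu$. The density estimate in Corollary 1 and the decomposition into Laplacian modes in Proposition 4 follow Ref. [3].

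### B. Extension to weak aggregation

Uniqueness is known to survive mild violations of monotonicity in other mean field games [6,13]. Here, Eq. (5) gives an explicit tolerance (Corollary 2). For a local reward $g(s)+Af(\mu(s))$ with differentiable $f$, the equilibrium is unique whenever

$$
2\beta\gamma A\,xf'(x)<1-\gamma\qquad(0<x<1).
\tag{7}
$$

In the setting of Proposition 4, this inequality at the uniform density reads $A<A_{\mathrm c}(0)$, the long-wavelength limit of the instability threshold.

## References

[1] E. F. Keller and L. A. Segel, Initiation of slime mold aggregation viewed as an instability, J. Theor. Biol. **26**, 399 (1970).

[2] A. Pezzotta, M. Adorisio, and A. Celani, Chemotaxis emerges as the optimal solution to cooperative search games, Phys. Rev. E **98**, 042401 (2018).

[3] M. Kato and T. J. Kobayashi, Chemotactic aggregation as cue-mediated adaptation toward Nash equilibrium in a spatial patterning game, arXiv:2611.24705.

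[4] J.-M. Lasry and P.-L. Lions, Mean field games, Jpn. J. Math. **2**, 229 (2007).

[5] D. A. Gomes, J. Mohr, and R. R. Souza, Discrete mean field games, arXiv:0903.1620.

[6] F. Höfer, Convergence of potential mean-field games via Lyapunov methods, arXiv:2604.17639.

[7] K. Hiura, H. Koike, and K. Kanazawa, Detailed balance and phase transition in Nash equilibria of mean-field Ising game, arXiv:2610.36518.

[8] R. J. Williams and L. C. Baird III, Tight performance bounds on greedy policies based on imperfect value functions, in *Proc. Tenth Yale Workshop on Adaptive and Learning Systems* (1994).

[9] A. Y. Ng, D. Harada, and S. Russell, Policy invariance under reward transformations: Theory and application to reward shaping, in *Proc. ICML* (1999).

[10] S. Kakade and J. Langford, Approximately optimal approximate reinforcement learning, in *Proc. ICML* (2002).

[11] H. Cao, S. N. Cohen, and Ł. Szpruch, Identifiability in inverse reinforcement learning, in *Adv. Neural Inf. Process. Syst.* **34** (2021), arXiv:2106.03498.

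[12] B. O'Donoghue, On the connection between Bregman divergence and value in regularized Markov decision processes, arXiv:2210.12160.

[13] M. Cirant and A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, arXiv:2101.09965.

## Supplement A. Theoretical analysis

Section a expresses the value of a policy in terms of an arbitrary cue field. Section b proves existence and uniqueness, and Sec. c treats nearly stationary states. These three sections contain the whole proof of the main result. Section d derives the instability threshold, and Sec. e extends uniqueness to weak aggregation.

### a. Values relative to a cue field

**Lemma 1 (Telescoping).** *Fix any $Z$ and $\mu$, and write $G=G[Z,\mu]$. For $\pi\in\Pi(\mu)$, let $K_\pi(s)=D_{\mathrm{KL}}\big(\pi(\cdot|s)\,\|\,\pi[Z,\mu](\cdot|s)\big)$. Then*

$$
\beta V^\pi_\mu=Z+\sum_{t\ge0}\gamma^t\pi^t\,(G-K_\pi).
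\tag{S1}
$$

*In particular, at every state,*

$$
Z-\frac{\|G\|_\infty}{1-\gamma}\le\beta V^{\pi[Z,\mu]}_\mu\le\beta V^*_\mu\le Z+\frac{\|G\|_\infty}{1-\gamma}.
\tag{S2}
$$

*Proof.* By Eq. (3), whenever $\pi(s'|s)>0$,

$$
\beta r(s;\mu)-\log\frac{\pi(s'|s)}{p_\mu(s'|s)}
=Z(s)-\gamma Z(s')+G(s)-\log\frac{\pi(s'|s)}{\pi[Z,\mu](s'|s)} .
$$

Insert this in Eq. (1). The terms $\gamma^tZ(s_t)-\gamma^{t+1}Z(s_{t+1})$ sum to $Z(s_0)$, which gives Eq. (S1). By Jensen's inequality, $K_\pi(s)\ge0$, with equality exactly when the two rows agree. This gives Eq. (S2). ∎

### b. Existence and uniqueness of equilibrium patterns

**Assumption 1.** *The maps $\mu\mapsto r(\cdot\,;\mu)$ and $\mu\mapsto p_\mu$ are continuous.*

**Proposition 1 (Existence).** *Under Assumption 1, the game has an equilibrium.*

*Proof.* Let $M=\beta\max|r|/(1-\gamma)$. Since $\|W\|_\infty\le\gamma\|Z\|_\infty$, the continuous map

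$$
(Z,\mu)\longmapsto\big(\beta r(\cdot\,;\mu)+W,\ \mu\,\pi[Z,\mu]\big)
\tag{S3}
$$

sends the compact convex set $[-M,M]^{\mathcal S}\times\Delta(\mathcal S)$ into itself. By Brouwer's theorem it has a fixed point. There $\mu$ is stationary under $\pi[Z,\mu]$ and $G=0$, so $\pi[Z,\mu]$ is optimal by Eq. (S2). ∎

**Proposition 2 (Uniqueness for monotone rewards).** *Let Assumption 1 hold, and let $p_\mu=p$ be irreducible and reversible with respect to a positive distribution $\rho$. Suppose that*

$$
\langle\mu-\nu,\ r(\cdot\,;\mu)-r(\cdot\,;\nu)\rangle\le0\qquad\text{for all }\mu,\nu\in\Delta(\mathcal S).
\tag{S4}
$$

*Then the game has exactly one equilibrium, and its density is strictly positive.*

*Proof.* Let $(\pi,\mu)$ be an equilibrium. With $\mu$ held fixed, the first component of the map (S3) has a fixed point $Z$, again by Brouwer's theorem. Then $G=0$, so $Z=\beta V^*_\mu$ and $\pi[Z]$ attains this value, by Eq. (S2). Optimality of $\pi$ and Eq. (S1) force $\langle\mu,K_\pi\rangle=0$. Hence $\pi=\pi[Z]$ on the support of $\mu$, and $\mu\pi[Z]=\mu$.

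The chain $\pi[Z]$ is irreducible, and

$$
\rho(s)e^{\gamma Z(s)+W(s)}\,\pi[Z](s'|s)=\rho(s)p(s'|s)\,e^{\gamma Z(s)+\gamma Z(s')}
$$

is symmetric in $s$ and $s'$. Its only invariant distribution is therefore

$$
\mu^Z\propto\rho\,e^{\gamma Z+W}.
\tag{S5}
$$

Thus $\mu=\mu^Z>0$, Eq. (5) holds, and $\pi=\pi[\beta V^*_\mu]$ is determined by $\mu$.

Now take two equilibria, and put $d=\mu_1-\mu_2$, $z=Z_1-Z_2$ and $w=W_1-W_2$. By Eq. (3) and Jensen's inequality,

$$
w(s)=\log\sum_{s'}\pi_2(s'|s)\,e^{\gamma z(s')}\ge\gamma\,(\pi_2z)(s).
$$

Since $\mu_2\pi_2=\mu_2$, this gives $\langle\mu_2,w\rangle\ge\gamma\langle\mu_2,z\rangle$. Exchanging the equilibria gives $\langle\mu_1,w\rangle\le\gamma\langle\mu_1,z\rangle$, so

$$
\langle d,w\rangle\le\gamma\langle d,z\rangle .
\tag{S6}
$$

By Eq. (5), the hypothesis (S4) says that $\langle d,z\rangle\le\langle d,w\rangle$. As $0\le\gamma<1$, it follows that $\langle d,z\rangle\le0$ and then $\langle d,w\rangle\le0$. Since $d$ sums to zero, Eq. (5) yields

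$$
\langle\mu_1-\mu_2,\ \log\mu_1-\log\mu_2\rangle=\gamma\langle d,z\rangle+\langle d,w\rangle\le0 .
$$

Each summand on the left is positive unless $\mu_1(s)=\mu_2(s)$. Hence $\mu_1=\mu_2$, and so $\pi_1=\pi_2$. Existence is Proposition 1. ∎

### c. Nearly stationary states as approximate equilibria

We return to general $p_\mu$. The next result does not need Assumption 1.

**Proposition 3 (Optimality near stationarity).** *Suppose that the dynamics (4) satisfy $\min_s\mu_t(s)\ge m>0$, $\|Z_t\|_\infty\le B$ and $\|Z_{t+1}-Z_t\|_\infty\le\epsilon^Z$ at some time $t$. With $d_{\max}=\max_sL_{ss}$, put*

$$
\delta_t=\frac{2(\epsilon^Z+D\|LZ_t\|_\infty)}{\beta(1-\gamma)\alpha m}
\le\frac{2(\epsilon^Z+2Dd_{\max}B)}{\beta(1-\gamma)\alpha m}.
$$

*Then*

$$
\|Z_t-\beta V^*_{\mu_t}\|_\infty\le\frac{\beta\delta_t}2,
\qquad
\sup_{\pi\in\Pi(\mu_t)}\mathcal J[\pi;\mu_t]-\mathcal J[\pi_t;\mu_t]\le\delta_t .
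$$

*If also $\mu_{t+1}=\mu_t$, then $(\pi_t,\mu_t)$ is a $\delta_t$-Nash equilibrium.*

*Proof.* Solving Eq. (4) for $G$ gives $\|G[Z_t,\mu_t]\|_\infty/(1-\gamma)\le\beta\delta_t/2$. Both bounds now follow from Eq. (S2), and the last assertion is the definition (2). The upper estimate for $\delta_t$ holds because the absolute values in row $s$ of $L$ sum to $2L_{ss}$. ∎

When the density is only nearly stationary, we use the regularity and mixing conditions of Ref. [3]. The mixing condition is needed only for the cue $Z_t$.

**Assumption 2.** *For all densities $\mu$ and $\nu$,*

$$
\|r(\cdot\,;\mu)-r(\cdot\,;\nu)\|_\infty\le\ell_r\|\mu-\nu\|_1,\qquad
\max_s\|p_\mu(\cdot|s)-p_\nu(\cdot|s)\|_1\le\ell_p\|\mu-\nu\|_1 .
$$

*For some $k\ge1$, the iterates $F^j$ of $F(\nu)=\nu\,\pi[Z_t,\nu]$ are $\kappa_j$-Lipschitz in $\|\cdot\|_1$ for $0\le j\le k$, with $\kappa_0=1$ and $\kappa_k<1$.*

**Corollary 1 (An approximate equilibrium nearby).** *In Proposition 3, suppose also that Assumption 2 holds and that $\|\mu_{t+1}-\mu_t\|_1\le\epsilon^\mu$. Put*

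$$
h_t=\min\left\{2,\ \frac{\epsilon^\mu\sum_{j<k}\kappa_j}{1-\kappa_k}\right\},\qquad
C_B=\ell_r+\frac{e^{2\gamma B}\ell_p}{\beta}.
$$

*Then $F$ has a unique fixed point $\bar\mu$, and $\|\bar\mu-\mu_t\|_1\le h_t$. The pair $(\pi[Z_t,\bar\mu],\bar\mu)$ is a $\bar\delta_t$-Nash equilibrium with $\bar\delta_t=\delta_t+2C_Bh_t/(1-\gamma)$.*

*Proof.* Brouwer's theorem gives a fixed point, which is unique because $\kappa_k<1$. The bound $h_t$ follows from $\|\mu_t-\bar\mu\|_1\le2$ and

$$
\|\mu_t-\bar\mu\|_1
\le\sum_{j<k}\|F^j(\mu_t)-F^j(\mu_{t+1})\|_1+\|F^k(\mu_t)-F^k(\bar\mu)\|_1
\le\epsilon^\mu\sum_{j<k}\kappa_j+\kappa_k\|\mu_t-\bar\mu\|_1 .
$$

The sum inside the logarithm defining $W$ is at least $e^{-\gamma B}$, and it changes by at most $e^{\gamma B}\ell_ph_t$ when $\mu_t$ is replaced by $\bar\mu$. Thus $W$ changes by at most $e^{2\gamma B}\ell_ph_t$, and $G$ by at most $\beta C_Bh_t$. Equation (S2) at $(Z_t,\bar\mu)$ completes the proof. ∎

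### d. Loss of stability of the uniform pattern

Consider a connected undirected graph on $n\ge2$ vertices, with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $p=I-\varepsilon L$ be stochastic with $\varepsilon>0$, let $0<\gamma<1$, and let $r(s;\mu)=Af(\mu(s))$. The state $\mu\equiv1/n$, $Z\equiv\beta Af(1/n)/(1-\gamma)$ has $G=0$ and is stationary.

**Proposition 4 (Instability threshold).** *Assume that $A\ge0$, that $f'(1/n)>0$, and that for every $j\ge2$,*

$$
q_j:=1-\varepsilon\lambda_j\ge0,\qquad a_j:=\frac\alpha n(1-\gamma q_j)+D\lambda_j\le1 .
$$

*Put*

$$
A_{\mathrm c}(\lambda)=\frac{(1-\gamma+\gamma\varepsilon\lambda)/n+(D/\alpha)\lambda}{\beta\gamma f'(1/n)(2-\varepsilon\lambda)/n^2}.
$$

*Under mass-conserving perturbations, the uniform state is linearly asymptotically stable for $A<A_{\mathrm c}(\lambda_2)$ and linearly unstable for $A>A_{\mathrm c}(\lambda_2)$.*

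*Proof.* We decompose perturbations in an orthogonal eigenbasis of $L$. In the constant mode only the cue is perturbed, and the policy is unchanged. The perturbation is multiplied at each step by $1-\alpha(1-\gamma)/n$, which lies in $[0,1)$ because $a_2\le1$.

For $j\ge2$, drop the index and take $(\delta Z,\delta\mu)=(xu,yu)$, where $Lu=\lambda u$. To first order $\delta W=\gamma qxu$. Since $u$ sums to zero, Eq. (S5) gives $\delta\mu^Z=cxu$ with $c=\gamma(1+q)/n$. Write the population update as $\mu_{t+1}-\mu^{Z_t}=(\mu_t-\mu^{Z_t})\pi_t$. Then Eq. (4) linearizes to

$$
\begin{pmatrix}x\\y\end{pmatrix}\mapsto N\begin{pmatrix}x\\y\end{pmatrix},\qquad
N=\begin{pmatrix}1-a&b\\(1-q)c&q\end{pmatrix},\qquad b=\frac{\alpha\beta Af'(1/n)}n .
$$

The entries of $N$ are nonnegative. For $v=(1,\theta)^\top$ with $\theta>0$,

$$
Nv-v=\big(b\theta-a,\ (1-q)(c-\theta)\big)^\top .
$$

If $bc<a$, take $\theta$ slightly above $c$. Then $Nv\le\tau v$ for some $\tau<1$, so $N^t\to0$. If $bc>a$, take $\theta$ slightly below $c$. Then $Nv\ge\tau v$ for some $\tau>1$, so $N^tv$ grows exponentially. The claim follows because $bc/a=A/A_{\mathrm c}(\lambda)$ and $A_{\mathrm c}$ is increasing on $[0,1/\varepsilon]$. ∎

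### e. Uniqueness under weak aggregation

For positive densities, write $H(\mu,\nu)=\langle\mu-\nu,\log\mu-\log\nu\rangle$.

**Corollary 2 (Weakly aggregating rewards).** *Proposition 2 remains true if Eq. (S4) is replaced by*

$$
2\beta\gamma\,\langle\mu-\nu,\ r(\cdot\,;\mu)-r(\cdot\,;\nu)\rangle<(1-\gamma)H(\mu,\nu)
\tag{S7}
$$

*for all distinct positive densities $\mu$ and $\nu$. For $\gamma>0$, the factor $1-\gamma$ cannot be replaced by a larger constant independent of $p$.*

*Proof.* Equations (5) and (S6) were derived without Eq. (S4). For two equilibria they give

$$
(1-\gamma)H(\mu_1,\mu_2)=2\gamma\langle d,z-w\rangle-(1+\gamma)\langle d,\gamma z-w\rangle
\le2\beta\gamma\,\langle d,\ r(\cdot\,;\mu_1)-r(\cdot\,;\mu_2)\rangle .
$$

This contradicts Eq. (S7) unless $\mu_1=\mu_2$.

For sharpness, let $p$ switch between two states with probability $\varepsilon\in(0,1/2)$. Take $Z=(1,0)$, $\mu=\mu^Z$ and $\omega=W(1)-W(2)\in(0,\gamma)$. Then $\log[\mu(1)/\mu(2)]=\gamma+\omega>0$. Define the continuous reward

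$$
r(s;\nu)=\chi\log\max\{\nu(s),\mu(2)\},\qquad \chi=\frac{1-\omega}{\beta(\gamma+\omega)} .
$$

With this choice $G[Z,\mu]$ is constant. Adding a suitable constant to $Z$ makes $G$ vanish without changing the policy. Thus $(\pi[Z],\mu)$ is an equilibrium, and exchanging the two states gives a different one. For this reward, the left side of Eq. (S7) is at most $2\beta\gamma\chi H$ for every pair of positive densities. As $\varepsilon\to0$, we have $\omega\to\gamma$ and hence $2\beta\gamma\chi\to1-\gamma$. ∎

Finally, the local condition (7) makes $(1-\gamma)\log x-2\beta\gamma Af(x)$ strictly increasing, and therefore implies Eq. (S7).
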